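# A Doubly Exponential Sample Size Law for Covariate-specific Subgrouping with Unrestricted Memberships and Few Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how far additional individuals can replace repeated measurements in the individualized regression model of Tang, Xue and Qu, where each of $p$ predictors acts on its own latent subgroup. Memberships may depend on the covariates in any way. We assume standard Gaussian covariates, Gaussian errors of known variance, bounded effects that are zero or bounded away from zero, and subgroups holding a fixed share of the population. Let $N^*$ be the minimax number of individuals, each measured $m$ times, needed to estimate the subgroup effects. If $p\to\infty$ and $m\le c_0p/\log_2p$ with $c_0<2$, we prove
$$\log N^*=\min\{4^{p/m},\ p\,2^{p/m}\}^{1+o(1)}.$$
For fixed $m$, estimation is therefore possible but needs doubly exponentially many individuals. The lower bound already holds for deciding whether one predictor affects half of the population or nobody. If $m\ge c_0p/\log_2p$ with $c_0>2$, then $O(p\log p)$ individuals suffice. We also prove a doubly exponential lower bound, with a smaller exponent, for every bounded covariate distribution when $m$ is fixed.

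## 1 Introduction

Individualized modeling is attractive in genetics and medicine because a predictor may matter for some people and not for others. Such studies can often recruit many participants but can visit each of them only a few times. It is therefore important to know whether a large population can compensate for short individual records.

Penalized methods borrow information across individuals by grouping their coefficients, for example through pairwise fusion [16]. Tang, Xue and Qu [21] introduce covariate-specific subgrouping, in which every predictor has its own subgroup and a common effect within it, and they fit the model with a multi-directional separation penalty. They point out two advantages. Each effect is shared by a large part of the sample although there are $2^p$ types of individuals, and no model for the membership mechanism is needed. Their oracle theory keeps $p$ fixed and lets the number $m$ of measurements per individual diverge. In their methylation study, however, the predictors are constant over visits, so each individual's design has rank one.

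Alternative approaches accommodate short records by restricting the memberships. Work on mixed linear regression typically takes the labels to be independent of the covariates [5, 8, 15]. Mixtures of experts use a parametric gate [18], and self-selection models use a specified rule [7, 10]. Correlated random coefficient panels permit arbitrary dependence when $m\ge p$ [6, 11], while [4] treat $m<p$ by restricting how the coefficient moments vary with the regressors. These results do not say whether the two advantages above can be had together when $m$ is much smaller than $p$.

In this paper we answer this question for Gaussian covariates and errors, under conditions (A1)–(A4) below. Our contributions are as follows. (1) When $m$ is below $2p/\log_2p$ by a constant factor, we give a lower bound on the number of individuals which applies to every procedure. It holds even when the memberships are marginally fair coin tosses, as in the example of [21, Section 2.3]. (2) In the same range we construct an estimator which matches this bound to first order in $\log\log N$. (3) We show that the range cannot be enlarged by a constant factor, and that for fixed $m$ no bounded design avoids doubly exponential growth.

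Section 2 presents the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Model Framework and Methodology

### 2.1 Heterogeneous regression model

We consider the two-subgroup model of [21] without control variables,
$$y_i=X_i(\omega_i\circ\gamma)+\varepsilon_i,\qquad i=1,\dots,N.$$
Here $y_i\in\mathbb R^m$ and $X_i\in\mathbb R^{m\times p}$ are observed, and $\circ$ is the entrywise product. The vector $\gamma$ holds the subgroup effects. The unobserved $\omega_i\in\{0,1\}^p$ defines the subgroups $\mathcal G_k=\{i:\omega_{ik}=1\}$.

Fix known constants $\sigma>0$, $\delta\in(0,1]$ and $\kappa\in(0,1/2]$. We assume:

- **(A1)** All entries of all $X_i$ are independent $N(0,1)$ variables.
- **(A2)** The $\varepsilon_i$ are independent $N(0,\sigma^2I_m)$ vectors, independent of the covariates and memberships.
- **(A3)** $\gamma\in\Gamma=\{\gamma:\ \gamma_k=0\text{ or }\delta\le|\gamma_k|\le1\text{ for each }k\}$.
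- **(A4)** The pairs $(X_i,\omega_i)$ are i.i.d., and $P(\omega_{ik}=1)\ge\kappa$ for each $k$.

The law of $\omega_i$ given $X_i$ is otherwise arbitrary. A predictor which affects nobody is represented by $\gamma_k=0$.

### 2.2 Interpolation score estimator

We compare candidate values of $\gamma$ without classifying any individual. Let $\mathcal C(\gamma)=\{\omega\circ\gamma:\omega\in\{0,1\}^p\}$, and choose an accuracy $\tau\le\delta$. A *contest* is a triple $(\gamma,\gamma',k)$ with $\gamma,\gamma'\in\Gamma$, $\gamma_k\ne0$ and $|\gamma_k-\gamma_k'|\ge\tau/2$.

A *score of size $M\ge1$* for this contest is a function $h(X,y)$ with $|h|\le M$ which vanishes outside a set $\mathcal E$ of designs. We require $P(X\in\mathcal E)\ge1-\kappa/10$ and, for each $X\in\mathcal E$, that $\|X\|_{\rm op}\le3\sqrt p$ and
$$
\begin{aligned}
E_\varepsilon h(X,X\beta+\varepsilon)&\ge \mathbf 1\{\beta_k\ne0\}-\kappa/10&&\text{for }\beta\in\mathcal C(\gamma),\\
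E_\varepsilon h(X,X\beta+\varepsilon)&\le\kappa/10&&\text{for }\beta\in\mathcal C(\gamma').
\end{aligned}\tag{1}
$$
For small $m$ we construct scores by interpolating on the possible mean vectors and then deconvolving the error.

Take a product grid in $\Gamma$ which approximates every point within $\min\{\tau/2,\sigma\kappa/(30pM)\}$ in the maximum norm. For each two grid points at distance at least $\tau/2$ in that norm, fix one contest between them. The first candidate wins if $N^{-1}\sum_ih(X_i,y_i)>2\kappa/5$, and the second wins otherwise. The estimator $\hat\gamma$ is any undefeated grid point, or zero if there is none.

Estimation by pairwise tests goes back to Le Cam and Birgé [2]. Seeking moment restrictions valid for all individual effects is the idea of functional differencing [3].

### 2.3 Comparison with existing lower bounds

Given $X_i$, the response is a Gaussian mixture whose centers are subset sums of the scaled columns of $X_i$. Moitra and Valiant [17] construct univariate mixtures which are exponentially close in the number of components. The closest earlier result we know is that of Anderson et al. [1]. Among $K^2$ independent uniform points in $[0,1]^m$, they find two disjoint subsets carrying mixtures at distance at most $\exp\{-C(K/\log K)^{1/m}\}$.

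Our setting differs in three ways. The $2^p$ centers are generated by only $p$ random vectors, the two sets of centers are prescribed by the hypotheses, and the dimension may be of order $p/\log p$.

For mixed regression with $K$ components, [8, Section 8.11] obtain a lower bound $\exp(cK^{2/3})$ using slopes about $\sigma K^{-2/3}$ apart. In our construction, distinct coefficient vectors are at least one apart.

## 3 Theory

### 3.1 Minimax framework and notation

Let $N^*=N^*(m,p)$ be the least $N$ for which some estimator satisfies
$$P(\|\hat\gamma-\gamma\|_\infty\le\delta/3)\ge2/3$$
under every model obeying (A1)–(A4). This accuracy determines which predictors are relevant. Put
$$A=2^{p/m},\qquad\Lambda=\min\{A^2,\ pA\}.$$
Limits are taken as $p\to\infty$, with $m=m(p)\ge1$. Positive constants $c,C$ may change from line to line and do not depend on $m$, $p$ or $N$.

Our upper bounds also cover memberships treated as fixed parameters, as in [21]. We state them for the risk
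$$\mathcal R_N(\tau)=E\Big[\sup_{\gamma,\omega}P\big(\|\hat\gamma-\gamma\|_\infty>\tau\mid X_1,\dots,X_N\big)\Big],$$
where the supremum is over $\gamma\in\Gamma$ and all membership arrays with $\min_k|\mathcal G_k|\ge\kappa N$.

### 3.2 Sample size with few repeated measurements

**Theorem 1.** *Fix $c_0<2$ and $\eta>0$, and let $m\le c_0p/\log_2p$. For large $p$ there are two models satisfying (A1)–(A4), with*
$$\gamma=(1,1,\dots,1)\qquad\text{and}\qquad\gamma=(0,1,\dots,1),$$
*whose laws of $(X_i,y_i)$ are within total variation distance $\exp(-\Lambda^{1-\eta})$. In both models, $\omega_i$ is marginally uniform on $\{0,1\}^p$.*

Theorem 1 shows that an effect on half of the population can be hidden even when all other effects are known. The cause is the dependence between memberships and covariates. If they were independent, the product of the first response and its first covariate would have mean $\gamma_1/2$ and variance $O(p)$, so $O(p)$ individuals would separate the two models.

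**Theorem 2.** *Assume (A1)–(A3). Fix $c_0<2$ and $\eta>0$, and let $m\le c_0p/\log_2p$. If $\log N\ge\Lambda^{1+\eta}$, then the estimator of Section 2.2, with $\tau=e^{-\Lambda}$ and the scores of Section A.7, satisfies $\mathcal R_N(\tau)\to0$.*

**Corollary 1 (Sample size law).** *Under (A1)–(A4), if $m\le c_0p/\log_2p$ for a fixed $c_0<2$, then $\log N^*=\Lambda^{1+o(1)}$.*

The two terms of $\Lambda$ have an informal explanation. The possible means lie within distance $O(p)$ of the origin, and resolving them takes frequencies of about $A$. Removing Gaussian error at that frequency costs about $\exp(A^2)$. One may instead use polynomials of degree about $pA$ on the ball containing the means, at a cost of about $\exp(pA)$.

### 3.3 More measurements and general designs

**Theorem 3.** *Assume (A1)–(A3). Fix $c_0>2$ and $\tau\in(0,\delta]$, and let $m\ge c_0p/\log_2p$. There is a constant $C$ such that, for $N\ge Cp\log p$, the estimator with the scores of Section A.8 satisfies $\mathcal R_N(\tau)\to0$.*

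The value $2p/\log_2p$ is the familiar ratio of entropy to capacity, as in coin weighing [9] and binary regression [19]. Theorem 3 shows that the law in Corollary 1 ends there. Under (A1)–(A4) we obtain the following table.

| Measurements per individual | Individuals needed |
|---|---|
| $m=o(p/\log p)$ | $\exp\{2^{(1+o(1))p/m}\}$ |
| $m\sim cp/\log_2p$, $\ 0<c\le1$ | $\exp\{p^{1+1/c+o(1)}\}$ |
| $m\sim cp/\log_2p$, $\ 1\le c<2$ | $\exp\{p^{2/c+o(1)}\}$ |
| $m\sim cp/\log_2p$, $\ c>2$ | $O(p\log p)$ |

Lastly, we give a nonasymptotic bound which allows the investigator to choose the covariate distribution.

**Proposition 1.** *Replace (A1) by any law for which, almost surely, $\operatorname{rank}X_i\le r$ and $|X_i\omega|\le R$ for all $\omega\in\{0,1\}^p$, where $1\le r\le p/2$ is an integer. Let $d=\lfloor r2^{p/(2r)}/(11p)\rfloor$. If $d\ge\max\{1,8R^2/\sigma^2\}$, then $N^*\ge e^{d/2}/3$.*

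For covariates bounded by one we may take $r=m$ and $R^2=mp^2$. If they are also constant over visits, we may take $r=1$. In that case the bound persists even with exponentially many visits, as long as $8mp^2\le\sigma^2d$.

## 4 Discussion

In this paper we have measured the cost of leaving the membership mechanism unrestricted. Under (A1)–(A4) and $m=o(p/\log p)$, doubling the number of measurements replaces $\log N^*$ by roughly its square root. A study with many individualized predictors and few visits therefore needs an assumption on memberships to obtain uniform guarantees at a practical sample size.

These are worst-case statements for growing $p$. They do not conflict with the fixed-$p$ theory of [21], and they give no numerical conclusion about its three-predictor application. Our estimator establishes attainability and is not computationally practical. We have not determined $N^*$ in the window $m\sim2p/\log_2p$, nor its exact order above that window. It would also be useful to know how much smoothness of the membership probabilities restores a polynomial sample size.

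## Appendix A: Proofs

### A.1 Conventions

We write $|\cdot|$ for the Euclidean norm, $B(t)$ for the closed centered ball of radius $t$ in $\mathbb R^m$, and $v_m$ for the volume of $B(1)$. For a signed measure, $\|\mu\|$ is its total variation norm and $\hat\mu(\xi)=\int e^{-\mathrm i\xi\cdot z}d\mu(z)$. The *spectrum* of a function is the support of its Fourier transform.

Through Section A.8 we work with $m=O(p/\log p)$. Then $A^m=2^p$ and $p^m=e^{O(p)}$. The quantities $C^m$, $(\log p)^m$ and, by Stirling's formula, $(v_mp^{m/2})^{\pm1}$ are $e^{o(p)}$. Bounding a Gaussian density by its maximum gives
$$P(|Y|\le t)\le\Big(\frac{\sqrt e\,t}{d\sqrt m}\Big)^m\qquad\text{for }Y\sim N(u,d^2I_m).\tag{2}$$

### A.2 The spectrum of the subset sums

In Sections A.2–A.4 assume $m\le c_0p/\log_2p$ with $c_0<2$. Take $\eta>0$ so small that $(1-\eta)/c_0>1/2$, and set $T=A^{1-\eta}$. Then $T^2/p\to\infty$.

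Let $x_1,\dots,x_p$ be the columns of $X$. Given $X$, let $\mu_n$ be the law of $\sum_{k\le n}\omega_kx_k$ for uniform $\omega$. Define the real functions $\rho_n$ and $\zeta_n$ by
$$\hat\rho_n=\hat\mu_n\mathbf 1\{|\xi|\le1\},\qquad\hat\zeta_n=\hat\mu_n\mathbf 1\{1<|\xi|\le T\}.$$

**Lemma 1.** *There is a nonrandom $n<p$ such that, with probability $1-o(1)$, we have $\sum_k|x_k|^2\le2pm$ and*
$$\|\rho_n\|_\infty\ge v_me^{-o(p)},\qquad\|\rho_{n+1}\|_\infty\ge\tfrac78\|\rho_n\|_\infty,\qquad\|\zeta_n\|_\infty\le e^{-cp}\|\rho_n\|_\infty .$$

*Proof.* The event $\sum_k|x_k|^2\le2pm$ has probability $1-o(1)$. On it, for independent $Y,Y'\sim\mu_p$, Jensen's inequality gives
$$\int|\hat\mu_p|^2e^{-p|\xi|^2}d\xi=(\pi/p)^{m/2}Ee^{-|Y-Y'|^2/(4p)}\ge(\pi/p)^{m/2}e^{-m/4}.$$
The region $|\xi|>1$ contributes at most $e^{-p/2}(2\pi/p)^{m/2}$. Hence
$$\|\rho_p\|_\infty\ge\int\rho_p\,d\mu_p=(2\pi)^{-m}\int_{B(1)}|\hat\mu_p|^2\ge v_me^{-o(p)}.$$

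Since $\rho_{n+1}=\frac12\{\rho_n+\rho_n(\cdot-x_{n+1})\}$, the norms $\|\rho_n\|_\infty$ are nonincreasing, and they start below $v_m$. So the first inequality holds for every $n$, and the second fails for only $o(p)$ values of $n$. By averaging, there is a fixed $n\in[(1-\eta/2)p,\,p-1]$ at which it fails with probability $o(1)$.

For the third inequality, fix an even integer $q$. Up to a linear phase, $\hat\mu_n(\xi)$ equals $\prod_{k\le n}\cos(\xi\cdot x_k/2)$. Therefore
$$E\int\zeta_n^q=(2\pi)^{-m(q-1)}\int\phi^n\,d\xi_1\cdots d\xi_{q-1}.$$
Here $\xi_q=-\sum_{l<q}\xi_l$, the domain is $1<|\xi_l|\le T$ for all $l\le q$, and
$$\phi=E\prod_{l\le q}\cos(\xi_l\cdot x_1/2)=E_s\exp\Big(-\tfrac18\Big|\sum_{l\le q}s_l\xi_l\Big|^2\Big)$$
with independent uniform signs $s_l$. For $g\sim N(0,1)$, the same identity shows that $E\cos^q(tg/2)$ is nonincreasing in $t\ge0$. Hölder's inequality then gives $\phi\le\phi_q:=E\cos^q(g/2)$. As $\phi_q\to0$ when $q\to\infty$, we may fix $q$ with $\phi_q^{\eta/2}\le1/8$.

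Call $U\subset\{1,\dots,q-1\}$ *free* if every nontrivial combination of $(\xi_l)_{l\in U}$ with coefficients in $\{0,\pm1\}$ has norm greater than $\log p$. Take a maximal free set $U$, of size $u$. Given the signs outside $U$, at most one choice of the signs in $U$ makes $|\sum_ls_l\xi_l|\le\log p$. Thus $\phi\le2^{-u}+e^{-(\log p)^2/8}$, and for large $p$,
$$\phi^n\le\phi^{(1-\eta)p}\phi_q^{\eta p/2}\le2\,T^{-mu}8^{-p}.$$

By maximality, each remaining $\xi_l$ with $l<q$ lies within $\log p$ of one of the $3^u$ combinations. The configurations with a given $U$ thus have volume at most
$$(v_mT^m)^u\{3^qv_m(\log p)^m\}^{q-1-u}.$$
Summing over $U$ gives $E\int\zeta_n^q\le v_m^{q-1}8^{-p}e^{o(p)}$.

The function $\zeta_n^{q/2}$ has spectrum in $B(qT/2)$. Fourier inversion and Cauchy–Schwarz give $\|\zeta_n\|_\infty^q\le v_m(qT)^m\int\zeta_n^q$. Hence $E\|\zeta_n\|_\infty^q\le v_m^q4^{-p}e^{o(p)}$. By Markov's inequality, $\|\zeta_n\|_\infty\le v_m2^{-p/q}$ with probability $1-o(1)$. ∎

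### A.3 Hiding one predictor

Fourier control of random subset sums, followed by a correction of the weights, is used for moment matching by Sherstov [20]. Here we multiply by a high power of $\rho_n$, which allows the error to be corrected repeatedly.

**Lemma 2.** *Let $J=\lfloor T/50\rfloor$ and let $S$ be the support of $\mu_n$. On the event of Lemma 1 there are a probability measure $\nu$ on $S+x_{n+1}$ and a signed measure $\lambda$ on $S$ such that*
$$\lambda(S)=1,\qquad\|\lambda\|\le1+o(1),\qquad\sup_{|\xi|\le J}|\hat\nu(\xi)-\hat\lambda(\xi)|\le e^{-cpJ}.$$

*Proof.* Divide $\mu_n,\rho_n,\zeta_n$ by $\|\rho_n\|_\infty$ and call the results $\mu,\rho,\zeta$. A tilde denotes translation by $x_{n+1}$. For continuous integrable $H$ with spectrum in $B(T)$, Parseval's identity gives
$$\int H\,d\mu=\int H(\rho+\zeta),\qquad\int H\,d\tilde\mu=\int H(\tilde\rho+\tilde\zeta).\tag{3}$$

**Step 1: choice of exponents.** For $a,b\ge1$ let $I(a,b)=\int|\rho|^a|\tilde\rho|^b$ and $\ell=\log I$. By Hölder's inequality $\ell$ is convex. Since $|\rho|\le1$,
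$$I(a,b)\le\|\rho\|_2^2=\int\rho\,d\mu\le\|\mu\|\le e^{Cp}.$$

By Lemma 1 there is a point where $|\rho+\tilde\rho|\ge7/4$, so $|\rho|,|\tilde\rho|\ge3/4$ there. Bernstein's inequality states that $|\nabla f|\le\|f\|_\infty$ when $f$ is real with spectrum in $B(1)$. Hence $|\rho|,|\tilde\rho|\ge1/2$ on a ball of radius $1/4$, and $I(a,b)\ge e^{-Cp}2^{-a-b}$.

Thus $|\ell|\le C(p+J)$ on $[1,6J]^2$. By convexity, $\ell$ is Lipschitz in each variable on $[J,5J]^2$ with constant $L=C(1+p/J)$. Since $J^2/p\to\infty$, we have $L=o(p)$ and $L=o(J)$.

Consider the nonnegative second differences
$$
\begin{aligned}
\Delta_1&=\ell(a,b+1)-2\ell(a,b+2)+\ell(a,b+3),\\
\Delta_2&=\ell(a+1,b)-2\ell(a,b+1)+\ell(a-1,b+2).
\end{aligned}
$$
Their sums over the integer points of $[3J,4J]^2$ telescope along $O(J)$ lines, and so are $O(JL)$. We can therefore fix even $a,b\in[3J,4J]$ with $\Delta_1+\Delta_2=O(L/J)=o(1)$. Put $I_*=I(a,b+1)$ and $w_j=\rho^{a-j}\tilde\rho^{\,b}$.

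**Step 2: masses.** Apply (3) to monomials in $\rho,\tilde\rho$ with exponents in $[J,5J-1]$. The terms containing $\zeta$ or $\tilde\zeta$ are at most $e^{-cp+L}=o(1)$ times the value of $I$ at the exponents of the main term.

Let $\nu_0=w_0\tilde\mu$, a positive measure. Cauchy–Schwarz gives
$$\|\nu_0\|\ge\frac{(\int w_0\tilde\rho\,d\tilde\mu)^2}{\int w_0\tilde\rho^2d\tilde\mu}\ge(1-o(1))\frac{I(a,b+2)^2}{I(a,b+3)}=(1-o(1))I_*,\tag{4}$$
and also
$$
\begin{aligned}
\int|w_1\tilde\rho|\,d\mu&\le\Big(\int\rho^a\tilde\rho^{\,b}d\mu\int\rho^{a-2}\tilde\rho^{\,b+2}d\mu\Big)^{1/2}\\
&\le(1+o(1))\{I(a+1,b)\,I(a-1,b+2)\}^{1/2}=(1+o(1))I_*.
\end{aligned}\tag{5}
$$
For $1\le j\le J$ we have $|w_j|\le w_{j'}$, where $j'\in\{j,j+1\}$ is even. By (3) and the Lipschitz bound,
$$\int|w_j|\,d\mu\le2e^{L(j+2)}I_*,\qquad\|w_J\|_1\le e^{L(J+1)}I_*.\tag{6}$$

**Step 3: repeated correction.** Let $\Pi$ be the de la Vallée Poussin operator with Fourier multiplier
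$$\mathbf 1_{B(20J)}*\mathbf 1_{B(10J)}\big/\operatorname{vol}B(10J).$$
The multiplier equals one on $B(10J)$ and vanishes outside $B(30J)$. By Cauchy–Schwarz and Plancherel, its kernel has $L^1$ norm at most $2^{m/2}$. Define
$$u_0=\tilde\rho+\Pi\tilde\zeta,\qquad u_{j+1}=-\Pi(\zeta u_j),\qquad\lambda_0=\sum_{j=0}^{J-1}w_{j+1}u_j\,\mu .$$
With $\theta=2^{m/2}\|\zeta\|_\infty\le e^{-cp}$, we have $\|u_0-\tilde\rho\|_\infty\le\theta$ and $\|u_j\|_\infty\le2\theta^j$. As $L=o(p)$, (5) and (6) give $\|\lambda_0\|\le(1+o(1))I_*$.

Write $\equiv$ for equality of Fourier transforms on $B(J)$. Each $w_j$ has spectrum in $B(8J)$, so $w_jf\equiv w_j\Pi f$ for $f\in L^2$. For $|\xi|\le J$, the function $w_{j+1}u_je^{-\mathrm i\xi\cdot z}$ has spectrum in $B(39J)\subset B(T)$. Hence (3) yields $\nu_0\equiv w_0u_0$ and
$$w_{j+1}u_j\,\mu\equiv w_{j+1}u_j(\rho+\zeta)\equiv w_ju_j-w_{j+1}u_{j+1}.$$
Summing over $j$ gives $\nu_0-\lambda_0\equiv w_Ju_J$. By (6), $\|w_Ju_J\|_1\le e^{-cpJ}I_*$.

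In particular, the total masses of $\nu_0$ and $\lambda_0$ differ by at most $e^{-cpJ}I_*$. Dividing each measure by its total mass and using (4) proves the lemma. ∎

### A.4 Proof of Theorem 1

Let $\varphi$ be the error density and $f=(\nu-\lambda)*\varphi$. Plancherel's identity and Lemma 2 give
$$\|f\|_2^2\le C^m(e^{-2cpJ}+e^{-\sigma^2J^2/2}).$$
Both measures are supported in $B(p^2)$, and $\operatorname{vol}B(p^2+J)=e^{O(p)}$. Also $P(|\varepsilon|>J)\le2^{m/2}e^{-J^2/(4\sigma^2)}$. Since $\min(J^2,pJ)/p\to\infty$,
$$\|f\|_1\le e^{O(p)}\|f\|_2+3P(|\varepsilon|>J)\le e^{-c\min(J^2,\,pJ)}\le e^{-c'\Lambda^{1-\eta}}.\tag{7}$$

The subset sums are almost surely distinct, so measures on them define measures on $\{0,1\}^p$. On the event of Lemma 1 set
$$Q_0=\lambda^+/\|\lambda^+\|,\qquad Q_1=(\nu+\lambda^-)/\|\lambda^+\|.$$
Off this event, let both be the point mass at zero. Given $X$, the two laws of $X\omega+\varepsilon$ are within the bound (7).

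Under $Q_0$ we have $\omega_{n+1}=0$. Under $Q_1$, averaged over $X$, we have $\omega_{n+1}=1$ with probability $1-o(1)$. Replace $Q_1$ by a fixed mixture of $Q_1$ and $Q_0$ for which this probability is exactly $1/2$.

To balance the other coordinates, draw independent uniform signs $s_k$ for $k\ne n+1$. Apply either mechanism to the design whose columns $x_k$, $k\ne n+1$, are replaced by $s_kx_k$. Then replace $\omega_k$ by $1-\omega_k$ whenever $s_k=-1$. The mean under the original design equals the previous mean plus $\sum_{s_k=-1}x_k$. This translation is the same in both models, so (7) still applies. The signs are independent of the sign-changed design, so these $p-1$ coordinates become uniform and independent of $\omega_{n+1}$.

Use $Q_1$ with all effects equal to one. Use $Q_0$ with $\gamma_{n+1}=0$ and all other effects one, replacing the now irrelevant $\omega_{n+1}$ by an independent fair coin. Relabel predictor $n+1$ as the first. Since $\eta$ was arbitrarily small, the theorem follows. ∎

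### A.5 From scores to an estimator

**Lemma 3.** *If every contest has a score of size $M$, and $N\ge CM^2p\log(pM/\tau)$ with $C$ sufficiently large, then $\mathcal R_N(\tau)\to0$.*

*Proof.* The grid may be chosen so that there are $\exp\{O(p\log(pM/\tau))\}$ contests. By Hoeffding's inequality, with probability $1-o(1)$ every contest has at most $\kappa N/5$ designs outside its set $\mathcal E$. Condition on such designs, and fix $\gamma$ and the memberships.

Let $\gamma^\circ$ be a nearest grid point. Replacing $\gamma$ by $\gamma^\circ$ moves each mean with $X_i\in\mathcal E$ by at most $\sigma\kappa/(10M)$. This changes each expected score by at most $\kappa/10$. By (1), the expected average score is at least $3\kappa/5$ when $\gamma^\circ$ is the first candidate, and at most $\kappa/5$ when it is the second.

Hoeffding's inequality now shows that $\gamma^\circ$ wins all its contests with probability $1-o(1)$, uniformly. Every undefeated point is then within $\tau/2$ of $\gamma^\circ$. ∎

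### A.6 Crowding and interpolation

Fix $\eta>0$ and put $s=\lceil2/\eta\rceil$. For $D\ge1$ let
$$V(D)=(3\sqrt p)^s\sum_{j\le16D^2/\delta^2}\binom pj .$$
The next lemma adapts the Zyablov–Pinsker argument for list decoding of random linear codes [23].

**Lemma 4.** *For each $\gamma\in\Gamma$ and nonrandom $r,D$, the following hold with probability $1-o(1)$, with the $o(1)$ uniform in $\gamma$.*

*(a) If $r\le A^{-\eta}\min(m/A,\delta\sqrt m)$, every closed ball of radius $r$ contains $X\beta$ for fewer than $2^s$ vectors $\beta\in\mathcal C(\gamma)$.*

*(b) If $D\ge1$ and $r\le A^{-\eta}\min(m/A,D\sqrt m)$, this number is at most $V(D)$.*

*Proof.* At most $V(D)$ points of $\mathcal C(\gamma)$ lie within $D$ of an affine space of dimension at most $s$. Indeed, their projections are covered by $(3\sqrt p)^s$ unit balls. Two points assigned to the same ball are within $4D$, so they differ in at most $16D^2/\delta^2$ coordinates.

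For $\beta_0,\dots,\beta_s\in\mathcal C(\gamma)$, let $d_j$ be the distance from $\beta_j$ to the affine span of its predecessors. If (b) fails, greedy selection gives a sequence with
$$d_j\ge D,\qquad|X(\beta_j-\beta_0)|\le2r\qquad(1\le j\le s).$$
If (a) fails, there is such a sequence with $D=\delta$. To find it, split the $2^s$ points by a nonconstant coordinate, take $\beta_s$ from the smaller part, and repeat within the larger part.

Given the preceding differences, $X(\beta_j-\beta_0)$ is Gaussian with covariance $d_j^2I_m$. Sum the bound (2) over $\beta_j$, separating $d_j\ge\sqrt m$ from $D\le d_j<\sqrt m$. Since $V(\sqrt m)=e^{o(p)}$, the sum is at most
$$2^p(Cr/m)^m+V(\sqrt m)\{Cr/(D\sqrt m)\}^m\le2^{-\eta p+o(p)}.$$
The expected number of sequences is thus at most $2^{p-s\eta p+o(p)}=o(1)$. ∎

For $f(z)=\int e^{\mathrm i\xi\cdot z}\alpha(d\xi)$, write $\|f\|_W=\|\alpha\|$. This norm is submultiplicative. We need the following form of the Ingham–Kahane inequality [12, 13, 14], and we include its proof to show the dependence on $m$.

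**Lemma 5.** *Let $Z\subset\mathbb R^m$ be finite with pairwise distances at least $r$, and let $a\in Z$. There is a real $f$ with spectrum in $B(2\pi m/r)$ such that $\|f\|_W\le4/3$, $f(a)=1$, and $f=0$ on $Z\setminus\{a\}$.*

*Proof.* Let $\psi$ be proportional to $\prod_t\cos(\pi\sqrt m\,z_t/r)$ on $\{\|z\|_\infty\le r/(2\sqrt m)\}$ and zero elsewhere, with $\int|\hat\psi|^2=1$. Its translates by $Z$ have essentially disjoint supports. For $P(\xi)=\sum_{b\in Z}c_be^{-\mathrm i\xi\cdot b}$, Plancherel's identity therefore gives
$$\int|\hat\psi P|^2=|c|^2,\qquad\int|\xi|^2|\hat\psi P|^2=(\pi m/r)^2|c|^2.$$
At least three quarters of the first integral thus comes from $B(2\pi m/r)$.

Put $g(z)=\int_{B(2\pi m/r)}|\hat\psi|^2e^{\mathrm i\xi\cdot z}d\xi$. The real symmetric matrix $(g(b-b'))_{b,b'\in Z}$ has all eigenvalues at least $3/4$. The required values are therefore attained by $f=\sum_bc_bg(\cdot-b)$ with $|c|\le4/3$. Finally, $\|f\|_W\le\int|\hat\psi|^2|P|\le|c|$. ∎

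### A.7 Proof of Theorem 2

Fix a contest with $\tau=e^{-\Lambda}$, and let
$$S_1=\{X\beta:\beta\in\mathcal C(\gamma),\ \beta_k\ne0\},\qquad S_0=X\mathcal C(\gamma').$$
Coefficient vectors from the two families are at least $\tau/2$ apart. By (2),
$$P\{\operatorname{dist}(S_0,S_1)\le\tau A^{-3}\}\le4^p(CA^{-3})^m=o(1).$$
Since $A\ge\sqrt m$, Lemma 4(a) applies to $\gamma'$ with $r=\delta mA^{-1-\eta}$. Let $\mathcal E$ be the event that its conclusion holds, that $\operatorname{dist}(S_0,S_1)>\tau A^{-3}$, and that $\|X\|_{\rm op}\le3\sqrt p$. Then $P(\mathcal E)\to1$ uniformly over contests.

**Interpolation.** On $\mathcal E$, greedy coloring partitions $S_0$ into at most $2^s$ classes, each with pairwise distances greater than $r$. Fix $a\in S_1$. Each class has at most one point $b$ within $r/2$ of $a$. Remove that point, add $a$, and apply Lemma 5 with separation $r/2$. For each removed point $b$, also take the function
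$$\frac{\sin\{u\cdot(z-b)\}}{\sin(|a-b|/r)},\qquad u=\frac{a-b}{r|a-b|}.$$
It equals one at $a$, vanishes at $b$, and has $W$-norm at most $2rA^3/\tau$.

The product $f_a$ of all these functions equals one at $a$ and vanishes on $S_0$. Hence $F=\sum_{a\in S_1}f_a^2$ is nonnegative, vanishes on $S_0$, and is at least one on $S_1$. Its spectrum lies in $B(\Xi)$ with $\Xi=CA^{1+\eta}$. Since $\log A\le p\le\Lambda$, we also have $\|F\|_W\le e^{C\Lambda}$. Write $F(z)=\int e^{\mathrm i\xi\cdot z}\alpha(d\xi)$.

**The case $A\le p$.** Here $\Lambda=A^2$. Set
$$h(X,y)=\int e^{\mathrm i\xi\cdot y+\sigma^2|\xi|^2/2}\alpha(d\xi).$$
Then $E_\varepsilon h(X,z+\varepsilon)=F(z)$ and $|h|\le\exp(CA^{2+2\eta})$.

**The case $A>p$.** Here $\Lambda=pA$. Let $d=\lceil pA^{1+2\eta}\rceil$, and let $G$ be the Taylor polynomial of $F$ at zero of degree $d-1$. All relevant means lie in $B(3p)$, where
$$|F-G|\le\|F\|_W(3ep\,\Xi/d)^d\le e^{C\Lambda-d}=o(1).$$
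With $\varepsilon'$ an independent copy of $\varepsilon$, put $h_0(y)=E_{\varepsilon'}G(y+\mathrm i\varepsilon')$, which is real. The law of $\varepsilon+\mathrm i\varepsilon'$ is invariant under multiplication by unit complex numbers, so $Eh_0(z+\varepsilon)=G(z)$. For $z\in B(3p)$, Minkowski's inequality and Gaussian moment bounds give
$$\{Eh_0(z+\varepsilon)^2\}^{1/2}\le\|F\|_W\,d\,\{\Xi(3p+3\sigma\sqrt d)\}^d\le e^{Cd\log A}.$$
Set $M=pe^{2Cd\log A}$ and $h=h_0\mathbf 1\{|h_0|\le M\}$. Truncation changes the expectation by at most $1/p$.

In both cases (1) holds for large $p$, with $\log M\le\Lambda^{1+3\eta}$. Lemma 3 applies once $\log N\ge\Lambda^{1+4\eta}$. Replacing $\eta$ by $\eta/4$ completes the proof. ∎

### A.8 Proofs of Theorem 3 and Corollary 1

Discard measurements so that $m=\lceil c_0p/\log_2p\rceil$. Then $A=p^{1/c_0+o(1)}$. For a contest, define $S_0,S_1$ as in Section A.7. Each $\beta$ has at most $V(\sqrt m)=e^{o(p)}$ points of $\mathcal C(\gamma')$ within distance $\sqrt m$. Since $c_0>2$, (2) gives
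$$P\{\operatorname{dist}(S_0,S_1)\le\log p\}\le e^{o(p)}\Big(\frac{CA\log p}{\sqrt m}\Big)^m+\Big(\frac{CA^2\log p}{m}\Big)^m=o(1).$$

Choose $\eta\le1/10$ with $(1+\eta)/c_0<1/2$. For both $\gamma$ and $\gamma'$, apply Lemma 4(a) with $r=p^{2/5}$, and Lemma 4(b) with $D=p^{1/4}$ and $r=\sqrt p\log p$. Let $\mathcal E$ be the event that these conclusions hold, that $\operatorname{dist}(S_0,S_1)>\log p$, and that $\|X\|_{\rm op}\le3\sqrt p$. On $\mathcal E$ put
$$h(X,y)=\mathbf 1\{\operatorname{dist}(y,S_1)<\operatorname{dist}(y,S_0)\}.$$

If the mean $z$ lies in one set, a given $z'$ in the other is at least as close to $y$ with probability at most $e^{-|z-z'|^2/(8\sigma^2)}$. The misclassification probability is therefore at most
$$2^se^{-(\log p)^2/(8\sigma^2)}+e^{C\sqrt p\log p-p^{4/5}/(8\sigma^2)}+2^pe^{-p(\log p)^2/(8\sigma^2)}=o(1).$$
As $h\ge0$, it is a score of size one. Lemma 3 proves Theorem 3.

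Under (A4), all subgroups have at least $\kappa N/2$ members with probability $1-o(1)$ when $N/\log p\to\infty$. Theorems 2 and 3, applied with $\kappa/2$, thus bound $N^*$ from above. Conversely, suppose two models have effects differing by one and single-individual laws within total variation distance $t$. Distinguishing them with both error probabilities at most $1/3$ requires $Nt\ge1/3$. Together with Theorem 1, this proves Corollary 1. ∎

### A.9 Proof of Proposition 1

Warren's theorem [22] states that $j\ge r$ real polynomials of degree at most $d\ge1$ in $r$ variables realize at most $(4edj/r)^r$ sign patterns in $\{-1,1\}^j$.

Call predictor $k$ *exposed* for $X$ if some polynomial of degree at most $d$ is positive at $X\omega$ whenever $\omega_k=1$ and negative whenever $\omega_k=0$. If $j=\lceil p/2\rceil$ predictors were exposed, their polynomials would realize $2^j$ patterns on the column space of $X$. This is impossible, because $(4edj/r)^r<2^{p/2}$. Hence at least half of the predictors are unexposed for every $X$, and some fixed $k$ is unexposed with probability at least $1/2$.

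When $k$ is unexposed, the separating hyperplane theorem gives distributions on $\{\omega_k=1\}$ and on $\{\omega_k=0\}$ under which $X\omega$ has the same moments through degree $d$. Let $\chi$ be the difference of these two laws of $X\omega$. Cauchy–Schwarz and $d\ge8R^2/\sigma^2$ give
$$\|\chi*\varphi\|_1^2\le\int\frac{(\chi*\varphi)^2}{\varphi}=\iint e^{z\cdot z'/\sigma^2}d\chi(z)\,d\chi(z')\le4\sum_{l>d}\frac{(R^2/\sigma^2)^l}{l!}\le4e^{-d}.$$

Using independent randomization, choose an event of probability exactly $1/2$ on which $k$ is unexposed. On it, draw $\omega$ from the first distribution in one model and from the second in the other. Off it, set $\omega_k=0$ and all other coordinates to one.

Give the first model all effects equal to one. In the second, change $\gamma_k$ to zero and reset the now irrelevant $\omega_k$ to one. Both models satisfy (A2)–(A4), and their laws of $(X_i,y_i)$ are within $e^{-d/2}$. The testing bound in Section A.8 gives $N^*\ge e^{d/2}/3$. ∎
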